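# Clustering in the Boolean Hypercube Is Hard Beyond the Johnson Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point $z\in\{-1,1\}^n$ is a $(\delta,\varepsilon)$-center of a set $X\subset\{-1,1\}^n$ if at least a $\delta$ fraction of $X$ has correlation at least $\varepsilon$ with $z$. Dinur and Goldenberg used the Johnson bound to show that, when such a center exists, a center of margin about $\varepsilon^2$ for a $\delta\cdot\mathrm{poly}(\varepsilon)$ fraction can be found in polynomial time. They asked how hard it is to do better.

We prove that the exponent 2 is optimal under the Exponential Time Hypothesis. For all constants $\eta,C>0$, no algorithm with running time $F(\varepsilon)\cdot\mathrm{poly}(|X|,n)$ can always find a $(\delta\varepsilon^C,\varepsilon^{2-\eta})$-center. The proof also shows that it is hard to certify list decodability of an explicitly given binary code beyond its Johnson radius. Its main ingredient is an inverse theorem for large lists of low degree polynomials, which holds far beyond the Johnson bound. We also give a polynomial time algorithm that attains margin $\varepsilon^{2+o(1)}$ on a $\delta/10$ fraction of the points.

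## 1 Introduction

Dinur and Goldenberg [DG13] studied clustering in the Boolean hypercube when almost all of the data may be adversarial. The input is a set $X\subset\{-1,1\}^n$ of $N$ points, a few of which are slightly correlated with an unknown string. Correlation is measured by $\langle x,z\rangle=\frac1n\sum_i x_iz_i$.

**Definition 1.1** ([DG13])**.** The *cluster* of $z\in\{-1,1\}^n$ at *margin* $\varepsilon$ is
$$C_\varepsilon(z)=\{x\in X:\langle x,z\rangle\ge\varepsilon\}.$$
If $|C_\varepsilon(z)|\ge\delta N$, then $z$ is a *$(\delta,\varepsilon)$-center* and $X$ is *$(\delta,\varepsilon)$-centered*.

They gave two algorithms for small $\delta$. The first nearly preserves the margin, in time $(1/\delta\varepsilon)^{O(1/\varepsilon^2)}\mathrm{poly}(N,n)$. The second runs in a fixed polynomial time, but squares the margin. It rests on the fact behind the Johnson bound: two random members of a cluster have expected correlation at least $\varepsilon^2$. Hence some input point is a center of margin about $\varepsilon^2$ for a $\delta\cdot\mathrm{poly}(\varepsilon)$ fraction of $X$.

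Squaring the margin loses a factor of $1/\varepsilon$, while the largest loss proved necessary in [DG13] is a factor of 2. The first open question of that paper asks how hard it is to obtain a margin much larger than $\varepsilon^2$. We determine the exponent. Under the Exponential Time Hypothesis (ETH), margin $\varepsilon^{2-\eta}$ cannot be guaranteed in polynomial time, even if the cluster may shrink by any fixed power of $\varepsilon$.

### 1.1 Upper Bounds

At the cost of a logarithmic factor in the margin, the cluster need only shrink by a constant.

**Theorem 1.2.** *There are a constant $C_0$ and a randomized $\mathrm{poly}(N,n)$ time algorithm with the following guarantee. Given $\delta$, $\varepsilon$ and a $(\delta,\varepsilon)$-centered set with $n\ge C_0\varepsilon^{-5}$, it finds with high probability a $\big(\delta/10,\ \Omega(\varepsilon^2/\sqrt{\log(2/\varepsilon)})\big)$-center.*

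### 1.2 Lower Bounds

Our lower bound holds for the following decision problem.

**Definition 1.3** ([DG13])**.** In the *gap-clustering* problem with parameters $(\delta,\varepsilon,\delta',\varepsilon')$, one must accept every $(\delta,\varepsilon)$-centered set and reject every set that has no $(\delta',\varepsilon')$-center.

**Theorem 1.4** (Main result)**.** *Assume ETH. Let $0<\eta<1$ and let $C,K$ be positive integers. For every sufficiently small fixed rational $\varepsilon>0$, gap-clustering with parameters*
$$(\delta,\ \varepsilon,\ \delta\varepsilon^C,\ \varepsilon^{2-\eta}),$$
*where $\delta$ is part of the input, cannot be solved in time $O((Nn)^K)$.*

*In particular, for no function $F$ is there an algorithm that finds a $(\delta\varepsilon^C,\varepsilon^{2-\eta})$-center of every $(\delta,\varepsilon)$-centered set in time $F(\varepsilon)\cdot\mathrm{poly}(N,n)$.*

Together, Theorems 1.2 and 1.4 show that the optimal exponent of the margin is 2 for every target fraction between $\delta\varepsilon^C$ and $\delta/10$.

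The hard instances have constant $\varepsilon$ and $\delta=1/\mathrm{poly}(n)$, which is the setting of the second open question in [DG13]. The first algorithm of [DG13] is polynomial for each fixed $\varepsilon$, so $\varepsilon$ has to be chosen after $K$. Our theorem says that the degree of the polynomial must grow as $\varepsilon\to0$.

We derive Theorem 1.4 from a statement about codes.

**Theorem 1.5.** *Assume ETH. For every $0<\eta<1$ and $K\ge1$ there is an integer $L$ such that the following holds for every integer $L'>L$ and every sufficiently small fixed $\varepsilon>0$. Given a set $X$ whose distinct points have correlation in $[0,\varepsilon^{2-\eta}]$, no algorithm distinguishes in time $O((Nn)^K)$ between these cases:*

- *Some $z$ has $|C_\varepsilon(z)|\ge\varepsilon^{-L'}$.*
- *Every $z$ has $|C_{\varepsilon^{2-\eta}}(z)|<\varepsilon^{-L}$.*

Put $\beta=\varepsilon^{2-\eta}$. Then $X$ is a binary code of relative distance at least $(1-\beta)/2$, and the Johnson bound gives lists of size at most $1/\beta$ at radius $(1-\sqrt{2\beta})/2$. It is hard to tell whether much larger lists appear just past this radius, or lists remain short all the way to radius $(1-\beta)/2$.

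We now outline the proof, which does not use the PCP theorem. We encode a 3-coloring of an $m$-vertex graph as a real polynomial map $f(u,s)$. A *view* is a candidate for the restriction of $f$ to a hyperplane $s=a\cdot u$. There are only $2^{O(m/k)}$ views, where $k$ is as large a constant as we like. Each view becomes a point of the hypercube, by hashing its restrictions to all subspaces spanned by $d$ integer vectors with entries bounded by $B$. Two views of the same $f$ agree on such a subspace with probability roughly $B^{-d}$, so these views form a cluster of margin roughly $B^{-d/2}$.

For soundness we must understand clusters of margin close to $B^{-d}$. In such a cluster the average agreement can be close to $B^{-2d}$, too small for the distance of the code to give any information. Theorem 4.3 shows that a large cluster nevertheless contains many hyperplane sections of one polynomial map $\Phi$.

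This $\Phi$ could be spurious, with all its sections being competing views on a single hyperplane. To exclude this, we prescribe the value of a sum of squares on each view and use the fact that a bounded real polynomial is constant. This is why we work over the reals and not over a finite field.

Two questions are left open by our proof:

- Does the lower bound hold for $\varepsilon=N^{-\Omega(1)}$, or under the weaker assumption $\mathbf{P}\ne\mathbf{NP}$? Our reduction takes exponential time, with a small exponent.
- How far below $\delta\cdot\mathrm{poly}(\varepsilon)$ can $\delta'$ be taken while the exponent 2 remains optimal?

### 1.3 Related Work

#### 1.3.1 Upper Bounds

Theorem 1.2 iterates the Johnson bound argument of [DG13]. In Euclidean space, Diakonikolas, Kane and Manurangsi [DKM19] give tradeoffs between time and error for agnostically learning halfspaces with a margin. Hopkins and Tiegel [HT26] approximate the $2\to q$ norm, with applications to clustering under moment assumptions.

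#### 1.3.2 Lower Bounds

Assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$, and for polynomially small margins, [DG13] obtain a factor 2 gap in the margin and, separately, a polynomial gap in the cluster size. Boucher et al. [BLL+13] and Cygan et al. [CLP+16] rule out certain approximation schemes for closest string problems, with and without outliers respectively. The lower bounds of [DKM19] concern the number of misclassified points.

Quadratic gaps similar to ours are known for sparse principal component detection [BR13] and for certifying restricted isometry [WBP16]. These rely on average-case assumptions of planted clique type. We know of no earlier worst-case lower bound that determines the exponent for clustering.

We borrow several ideas. Dinur and Manurangsi [DM18] obtained nearly optimal ETH-hardness for 2-CSPs from an agreement test on large local views. Counting paths of length two in an agreement graph goes back to Raz and Safra [RS97]. In those tests each subset carries one local function, whereas a cluster may contain any number of views on one hyperplane.

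Summarizing many constraints by one short polynomial follows Aaronson and Wigderson [AW09] and the distributed PCPs of [ARW17]. Fixing a sum of squares to destroy unwanted linear patterns is Behrend's idea [Beh46], which was used in reductions in [ALW14]. Identifying a codeword by a few random symbols, as in Lemma 5.3, appears in [KRSW18].

**Organization of the paper:** Section 2 collects known facts. Section 3 proves Theorem 1.2. Section 4 gives the reduction and proves Theorems 1.4 and 1.5. It relies on the inverse theorem, which is proved in Section 5.

## 2 Preliminaries

ETH implies that, for some $c_0>0$, 3-colorability of $m$-vertex graphs cannot be decided in time $O(2^{c_0m})$ [IPZ01]. Our reduction is deterministic, so randomized ETH gives the same lower bounds for randomized algorithms.

An irreducible affine variety of dimension $j$ and degree $g$ contains at most $g|I|^j$ points of a grid $I^r$ (see [BT12]). With Bézout's inequality, this gives the following.

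**Lemma 2.1** (Schwartz–Zippel bounds)**.** *Let $I\subset\mathbb R$ be finite and let $u$ be uniform in $I^r$.*

1. *A nonzero polynomial of degree at most $h$ vanishes at $u$ with probability at most $h/|I|$.*
2. *Two coprime complex polynomials of degree at most $h$ both vanish at $u$ with probability at most $h^2/|I|^2$.*
3. *A real or complex subspace of codimension $i$ contains $u$ with probability at most $|I|^{-i}$.*

**Lemma 2.2** (Fourth moment bound [Ber97])**.** *If $\chi_1,\dots,\chi_N$ are 4-wise independent uniform signs and $q\in\mathbb R^N$, then*
$$\|q\|_2/\sqrt3\ \le\ \mathbb E\Big|\sum_i q_i\chi_i\Big|\ \le\ \|q\|_2 .$$

Random cubic polynomials over a field of characteristic two give such signs on a uniform sample space of size $\Theta(N^4)$, constructible in time $\mathrm{poly}(N)$.

**Notation.** We write $a\cdot u$ for the unnormalized inner product, and $I_B=\{-B,\dots,B\}$. Subspaces and hyperplanes pass through the origin. A polynomial map has degree at most $h$ if all its coordinates do. We repeatedly use the fact that a nonzero map of degree at most $h$ on a vector space vanishes on at most $h$ hyperplanes of that space.

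## 3 Upper Bounds: a Cluster of Nearly Full Size (Proof of Theorem 1.2)

We start from a version of the Johnson bound that treats all scales of correlation together.

**Lemma 3.1.** *Let $S$ be a nonempty subset of a cluster $C_\varepsilon(z)$. There are $y\in S$ and an integer $i\ge0$ such that at least $4^{-i}|S|/8$ points $x\in S$ satisfy $\langle x,y\rangle\ge2^{i-1}\varepsilon^2$.*

*Proof.* Let $\mu$ be the mean of $S$. Then $\mathbb E_{x,y\in S}\langle x,y\rangle=\langle\mu,\mu\rangle\ge\langle\mu,z\rangle^2\ge\varepsilon^2$. If the lemma failed, every $y\in S$ would satisfy
$$\mathbb E_{x\in S}\langle x,y\rangle\le\frac{\varepsilon^2}{2}+\sum_{i\ge0}2^i\varepsilon^2\cdot\frac{4^{-i}}8=\frac{3\varepsilon^2}4 .\qquad\blacksquare$$

*Proof of Theorem 1.2.* Let $R$ be a large constant multiple of $\sqrt{\log(2/\varepsilon)}$.

**Algorithm 1** Cover and Combine

1. While fewer than $\delta N/2$ points are marked, find $y\in X$ and $i\ge0$ such that at least $4^{-i}\delta N/16$ unmarked points have correlation at least $2^{i-1}\varepsilon^2$ with $y$. Mark them. In round $j$, record $y_j=y$ and $\alpha_j=2^{-i}$.
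2. Let $v=\sum_j\pm\alpha_jy_j$ with independent random signs. Truncate its coordinates to $[-R,R]$, obtaining $\tilde v$.
3. Output $z'\in\{-1,1\}^n$ with independent coordinates and mean $\tilde v/R$.

Step 1 can always proceed, by Lemma 3.1 applied to the unmarked part of the promised cluster. There are at most $N$ rounds. Round $j$ marks at least $\alpha_j^2\delta N/16$ points, and all rounds but the last mark fewer than $\delta N/2$ points in total. Hence $\sum_j\alpha_j^2\le9$.

Let $x$ be marked in round $j$. With probability at least $1/4$, the $j$-th sign is positive and the other terms make a nonnegative total contribution to $\langle x,v\rangle$. Then $\langle x,v\rangle\ge\varepsilon^2/2$.

By Hoeffding's inequality and the choice of $R$, truncation changes each coordinate by at most $\varepsilon^2/400$ in expectation. So it changes $\langle x,v\rangle$ by more than $\varepsilon^2/4$ with probability at most $0.01$. Given $\tilde v$, the variance of $\langle x,z'\rangle$ is at most $1/n$. If $C_0$ is large, $\langle x,z'\rangle$ therefore deviates from $\langle x,\tilde v\rangle/R$ by more than $\varepsilon^2/(8R)$ with probability at most $0.01$.

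Thus each marked point lies in $C_{\varepsilon^2/(8R)}(z')$ with probability at least $0.23$. With probability at least $0.03$, this cluster contains a fifth of the marked points, which is at least $\delta N/10$. Repetition amplifies the success probability. ∎

## 4 Hardness of gap-Clustering Beyond the Johnson Bound

From now on, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may hide constants that depend on the parameters $c,d,k,r,h$ below. Except in bounds on running time and instance size, they never depend on $A$, $B$, $w$ or $m$. The integers $A$ and $B$ are taken large in terms of $c,d,k,r,h$.

Both hardness theorems follow from one reduction. The essential point is that $\kappa$ does not depend on $r$.

**Lemma 4.1.** *There is an absolute constant $c_1$ with the following property. For all integers $d\ge6$ and $k\ge1$ there is an integer $\kappa$ such that the following holds for every $r\ge4$ and every sufficiently large power of three $A$. Put $B=A^d$. For all large $m$, an $m$-vertex graph can be mapped in time $2^{c_1m/k}$ to a set $X\subset\{-1,1\}^n$ such that:*

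- *(Distance:) Distinct points of $X$ have correlation in $[0,B^{1-d}]$.*
- *(Completeness:) If the graph is 3-colorable, some cluster of margin $B^{-d/2-1}$ has at least $A^rB^{-d}$ points.*
- *(Soundness:) Otherwise, every cluster of margin $B^{5-d}$ has fewer than $B^\kappa$ points.*

*Proof of Theorems 1.4 and 1.5 using Lemma 4.1.* Take $d=\lceil15/\eta\rceil$, an integer $k>c_1K/c_0$, and $L=\kappa$. Given $L'$, take $r=d^2(L'+1)$. Given a small $\varepsilon$, let $A$ be the largest power of three with $B^{-d/2-1}\ge\varepsilon$. Then $\varepsilon=\Theta(B^{-d/2-1})$, so
$$B^{-d}\le\varepsilon\le B^{-1}\qquad\text{and}\qquad\varepsilon^{2-\eta}=\Theta\big(B^{-d-2+\eta(d+2)/2}\big)\ge B^{5-d}.$$

The promise on pairwise correlations follows from the distance property. A 3-colorable graph gives a cluster of margin $\varepsilon$ with at least $B^{dL'}\ge\varepsilon^{-L'}$ points. For any other graph, all clusters of margin $\varepsilon^{2-\eta}$ have fewer than $B^\kappa\le\varepsilon^{-L}$ points. Since $Nn\le2^{c_1m/k}$, a distinguisher running in time $O((Nn)^K)$ would contradict ETH. This proves Theorem 1.5.

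For Theorem 1.4, take $L'=L+C$ and $\delta=\varepsilon^{-L'}/N$, rejecting at once if $N<\varepsilon^{-L'}$. The statement about finding centers follows because a proposed center can be checked. ∎

The soundness analysis uses the following inverse theorem.

**Definition 4.2.** Let $M$ be a uniformly random $r\times d$ matrix with entries in $I_B$, and let $W_M\subseteq\mathbb R^r$ be its column span. For a finite nonempty set $T$ of polynomial maps on $\mathbb R^r$, let
$$\mathrm{col}_M(T)=\Pr_{G,G'\in T}\big[\,G\text{ and }G'\text{ agree on }W_M\,\big],$$
where $G,G'$ are independent and uniform. A *section* of a map $\Phi$ on $\mathbb R^r\times\mathbb R$ is a map $u\mapsto\Phi(u,s(u))$, where $s$ is a linear form.

**Theorem 4.3** (Inverse theorem)**.** *For all positive integers $d,c$ there is an integer $\kappa=\kappa(d,c)$ such that the following holds for all $r\ge4$, $h\ge1$, $B\ge B_0(d,c,r,h)$ and $w\ge1$. Let $T$ be a finite set of polynomial maps $\mathbb R^r\to\mathbb R^w$ of degree at most $h$, with*
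$$|T|\ge B^\kappa\qquad\text{and}\qquad\mathbb E_M\sqrt{\mathrm{col}_M(T)}\ge B^{5-d}.$$
*Then at least $B^c$ members of $T$ are sections of a single polynomial map $\Phi:\mathbb R^{r+1}\to\mathbb R^w$ of degree at most $h$.*

### 4.1 The Reduction

Set
$$h=k(r+1),\qquad Q=A^k=3^b,\qquad D=8Qh,\qquad c=2k+2,\qquad\kappa=\kappa(d,c).$$
We write points of $\mathbb R^{r+1}$ as $v=(u,s)$, with $u\in\mathbb R^r$.

**Encoding colorings.** Let $\Pi=\{p\in\mathbb Z_{\ge0}^{r+1}:\sum_ip_i\le h\}$ and $\Delta=|\Pi|=\binom{h+r+1}{r+1}$. Every function on $\Pi$ extends uniquely to a polynomial of degree at most $h$. Let $\mathcal F$ be the set of these polynomials whose values on $\Pi$ lie in $\{0,\dots,Q-1\}$.

Add isolated vertices so that $m=w\Delta b$ for an integer $w$. Name the vertices by triples $(j,p,i)\in[w]\times\Pi\times[b]$, and orient the edges arbitrarily. A map $f\in\mathcal F^w$ colors the vertex $(j,p,i)$ by the $i$-th ternary digit of $f_j(p)$. Every coloring arises in this way.

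Let $\psi_i$ be the univariate polynomial of degree less than $Q$ that returns the $i$-th ternary digit on $\{0,\dots,Q-1\}$. Let $\pi(t)=\prod_{q=0}^{Q-1}(t-q)$ and $\varphi(t)=(t^2-1)(t^2-4)$. For $p,p'\in\Pi$ and $\xi,\xi'\in\mathbb R^w$, define
$$\Psi_{p,p'}(\xi,\xi')=\sum_{j\in[w]}\pi(\xi_j)^2+\sum_{\text{edges }(j,p,i)\to(j',p',i')}\varphi\big(\psi_i(\xi_j)-\psi_{i'}(\xi'_{j'})\big)^2 .$$
This polynomial has degree at most $8Q$. For any real map $f:\mathbb R^{r+1}\to\mathbb R^w$, the condition
$$\Psi_{p,p'}(f(p),f(p'))=0\quad\text{for all }p,p'\in\Pi\tag{1}$$
holds exactly when all the values $f_j(p)$ lie in $\{0,\dots,Q-1\}$ and their digits form a proper coloring.

**Summaries.** For $f\in\mathcal F^w$, the polynomial $\Psi_{p,p'}(f(v),f(v'))$ has degree at most $D$. It is a sum of at most $m^2$ rational polynomials, taken from a finite list that does not depend on the graph. So there is an integer $Z=Z(r,h,Q)$ such that its coefficients are multiples of $1/Z$ of absolute value at most $Zm^2$.

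A *summary* is any tuple $\Gamma=(\Gamma_{p,p'})_{p,p'\in\Pi}$ of polynomials in $(v,v')$ that obeys these bounds on degree and coefficients and satisfies $\Gamma_{p,p'}(p,p')=0$ for all $p,p'$. A summary has a constant number of coefficients, so there are $\mathrm{poly}(m)$ summaries. We number them, and write $\#\Gamma$ for the number of $\Gamma$.

**Views.** For $a\in\{0,\dots,A-1\}^r$, let $\mathcal F_a=\{f(u,a\cdot u):f\in\mathcal F\}$. A *view* is a triple $(\Gamma,a,g)$, where $\Gamma$ is a summary and $g\in\mathcal F_a^w$, that satisfies the polynomial identities
$$\Psi_{p,p'}(g(u),g(u'))=\Gamma_{p,p'}\big((u,a\cdot u),(u',a\cdot u')\big)\quad\text{for all }p,p'\in\Pi.\tag{2}$$
We identify the view with the map $G(u)=(\#\Gamma,\ a\cdot u,\ g(u))\in\mathbb R^{w+2}$, which has degree at most $h$. Distinct views give distinct maps.

**Claim 4.4.** *For every $a$ we have $|\mathcal F_a|\le Q^{2\Delta/k}$.*

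*Proof.* The number of monomials of degree at most $h-1$ in $r+1$ variables is
$$\Delta'=\frac{h}{h+r+1}\Delta=\frac k{k+1}\Delta.$$
Choose one preimage $f\in\mathcal F$ for each member of $\mathcal F_a$. Consider the polynomials $f+(s-a\cdot u)P$, where $P$ has degree at most $h-1$ and integer coefficients in $[0,Q/A)$. They are distinct for distinct pairs $(f,P)$, since substituting $s=a\cdot u$ identifies $f$. Their coefficients have size $O(Q)$ and a common denominator $O(1)$. Therefore $|\mathcal F_a|(Q/A)^{\Delta'}=O(Q^\Delta)$, which gives $|\mathcal F_a|=O(Q^{2\Delta/(k+1)})\le Q^{2\Delta/k}$. ∎

It follows that there are at most $\mathrm{poly}(m)\cdot Q^{2\Delta w/k}=\mathrm{poly}(m)\cdot3^{2m/k}$ candidate triples. We enumerate them and test (2) for each. Let $N$ be the number of views.

**Points.** Take 4-wise independent signs $\chi_1(\omega),\dots,\chi_N(\omega)$ as in Section 2. For each matrix $M$, number the distinct restrictions of views to $W_M$, and let $\nu_M(G)\in[N]$ be the number of the restriction of $G$. The coordinates of the hypercube are the pairs $(M,\omega)$, and $X$ consists of the points
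$$x_G(M,\omega)=\chi_{\nu_M(G)}(\omega).$$
The number of matrices $M$ is a constant. So for large $m$ the construction takes time $2^{c_1m/k}$, with $c_1$ absolute.

### 4.2 Analysis of the Reduction (Proof of Lemma 4.1)

We first show that any large enough set of hyperplanes verifies a summary.

**Claim 4.5.** *Let $S\subseteq\{0,\dots,A-1\}^r$ with $|S|>rAD^2$. Let $R(u,s,u',s')$ be a polynomial of degree at most $D$ such that $R(u,a\cdot u,u',a\cdot u')\equiv0$ for every $a\in S$. Then $R\equiv0$.*

*Proof.* Call a string *crowded* if it is a prefix of more than $D$ members of $S$. The empty string is crowded, and no string of length $r$ is. Thus the shortest uncrowded prefix of each $a\in S$ extends a crowded string by one symbol. If there were at most $D$ crowded strings of each length, we would get $|S|\le rD\cdot A\cdot D$. So for some $i$ there are $D+1$ crowded strings of length $i$.

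Consider the matrix with entries $(a\cdot u)^j(a\cdot u')^{j'}$, whose rows are indexed by $a\in S$ and whose columns are indexed by $0\le j,j'\le D$. Take
$$u=(1,A,\dots,A^{i-1},0,\dots,0),\qquad u'=(1,A,\dots,A^{r-1}).$$
The points $(a\cdot u,a\cdot u')$ then include $D+1$ points on each of $D+1$ vertical lines, so the matrix has full column rank. Its minors are polynomials in $(u,u')$, so it has full column rank for a dense set of pairs $(u,u')$. For each such pair, $R(u,\cdot,u',\cdot)\equiv0$. ∎

*Proof of Lemma 4.1.* For a nonempty set $T$ of views, $\max_z\mathbb E_{G\in T}\langle x_G,z\rangle$ equals $\mathbb E_{M,\omega}|\mathbb E_{G\in T}\,x_G(M,\omega)|$. Applying Lemma 2.2 for each $M$ gives
$$\frac1{\sqrt3}\,\mathbb E_M\sqrt{\mathrm{col}_M(T)}\ \le\ \max_z\ \mathbb E_{G\in T}\langle x_G,z\rangle\ \le\ \mathbb E_M\sqrt{\mathrm{col}_M(T)}.\tag{3}$$

**Distance:** The correlation $\langle x_G,x_{G'}\rangle$ is the probability that $G$ and $G'$ agree on $W_M$. For $G\ne G'$, Lemma 2.1 applied to each column of $M$ bounds it by $(h/B)^d\le B^{1-d}$. In particular, distinct views give distinct points.

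**Completeness:** Let $f\in\mathcal F^w$ encode a proper coloring. By (1), the polynomials $\Gamma_{p,p'}=\Psi_{p,p'}(f(v),f(v'))$ form a summary. Let $T$ consist of the $A^r$ views $(\Gamma,a,f(u,a\cdot u))$.

The restriction of such a view to $W_M$ is determined by the vector $M^\top a$, which takes at most $(2rAB+1)^d=O(B^{d+1})$ values. Hence $\mathrm{col}_M(T)=\Omega(B^{-d-1})$ for every $M$. By (3), some $z$ has average correlation at least $2B^{-d/2-1}$ with the points of $T$. Correlations are at most 1, so at least a $B^{-d/2-1}\ge B^{-d}$ fraction of these points have correlation at least $B^{-d/2-1}$ with $z$.

**Soundness:** Suppose that some cluster of margin $B^{5-d}$ has at least $B^\kappa$ points. We show that the graph is 3-colorable.

By (3) and Theorem 4.3, there are $B^c$ distinct views $(\Gamma_i,a_i,g_i)$ of the form $\Phi(u,s_i(u))$. The linear forms $s_i$ are necessarily distinct. Since $B^c\ge A^{2k+2}$ and $D=O(A^k)$, we have $B^c>rAD^2$.

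Write $\Phi=(\Phi_0,\Phi_1,\Phi_2)$ according to the three parts of a view. All sections agree at $u=0$, so all the $\Gamma_i$ equal one summary $\Gamma$. Let $\lambda(u)+\alpha s$ be the homogeneous linear part of $\Phi_1$. Comparing linear parts gives
$$a_i\cdot u=\lambda(u)+\alpha s_i(u).$$

We claim that $\alpha\ne0$. Otherwise all the $a_i$ are equal, and so the $g_i$ are distinct. Fix $u$ such that the numbers $s_i(u)$ are distinct and $g_1(u)\ne g_2(u)$, and fix any $p\in\Pi$. By (2), the univariate polynomial
$$s\mapsto\Psi_{p,p}\big(\Phi_2(u,s),\Phi_2(u,s)\big)$$
takes the same value at all the points $s_i(u)$. Its degree is at most $D$, so it is constant. Since $\Psi_{p,p}(\xi,\xi)\ge\pi(\xi_j)^2$ for every $j$, each coordinate of $\Phi_2(u,\cdot)$ is bounded on $\mathbb R$, and hence constant. This gives $g_1(u)=g_2(u)$, a contradiction.

Therefore $\alpha\ne0$, and the $a_i$ are distinct. Define
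$$f(u,s)=\Phi_2\big(u,(s-\lambda(u))/\alpha\big),$$
so that $g_i(u)=f(u,a_i\cdot u)$. By (2), Claim 4.5 applies to $R=\Psi_{p,p'}(f(v),f(v'))-\Gamma_{p,p'}(v,v')$, and shows that it is zero. Evaluating at $(v,v')=(p,p')$ gives (1). So the graph is 3-colorable. ∎

## 5 The Structure of Large Lists (Proof of Theorem 4.3)

All maps in this section are real polynomial maps of degree at most $h$.

A hyperplane of $\mathbb R^r$ is *low* if it is the kernel of a linear form with coefficients in $I_B$. Applying Lemma 2.1(3) to the space of linear forms shows that
$$\text{a subspace of codimension }i\text{ lies in at most }(2B+1)^i\text{ low hyperplanes.}\tag{4}$$
A subspace $W$ is *exceptional* for a nonzero map $P$ if $P$ vanishes on $W$ but on no hyperplane containing $W$. A *piece* is a pair $(H,g)$, where $H$ is a low hyperplane and $g$ is a map on $H$. A map $G$ *extends* this piece if $G|_H=g$.

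We use three lemmas. The first two show that agreement with probability much above $B^{2-2d}$ must come from a low hyperplane. The third shows that few maps can be assembled from a small supply of pieces.

**Lemma 5.1.** *A hyperplane that is not low contains a uniform point of $I_B^r$ with probability $O(B^{-2})$.*

**Lemma 5.2.** *Let $P$ be a nonzero map on $\mathbb R^r$.*

1. *The probability that $W_M$ is exceptional for $P$ is $O(B^{2-2d})$.*
2. *Fewer than $B^{38}$ exceptional subspaces of $P$ are intersections of two distinct low hyperplanes.*

**Lemma 5.3.** *Let $j$ be a positive integer and let $\mathcal Y$ be a set of at most $B^j$ pieces. At most $B^{j(j+1)}$ maps extend $B^4$ or more members of $\mathcal Y$.*

*Proof of Theorem 4.3 using Lemmas 5.1–5.3.* Set
$$e=4c+6d+46,\qquad\kappa=(2e+1)(2e+2)+d,\qquad\tau=B^{-e},\qquad\theta=B^{-2d},\qquad t=|T|.$$
Call a piece *heavy* if at least $\tau t$ members of $T$ extend it, and *light* otherwise.

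**Step 1: Heavy pieces contribute little.** Two distinct maps extend at most $h$ common pieces. Counting ordered pairs of maps, the number of heavy pieces is at most
$$\frac{ht^2}{\tau t(\tau t-1)}\le\frac{2h}{\tau^2}\le B^{2e+1}.$$
By Lemma 5.3, all but at most $B^{\kappa-d}\le B^{-d}t$ members of $T$ extend fewer than $B^4$ heavy pieces.

Let $T_M$ be the set of $G\in T$ that extend a heavy piece whose hyperplane contains $W_M$. A fixed hyperplane contains $W_M$ with probability at most $B^{-d}$, so
$$\mathbb E_M\,|T_M|/t\le B^{-d}+B^{4-d}\le\tfrac12B^{5-d}.$$

Let $\mathrm{col}'_M$ be the probability that random $G,G'\in T$ both lie outside $T_M$ and agree on $W_M$. The number $\sqrt{\mathrm{col}_M(T)}$ is the Euclidean norm of the distribution of $G|_{W_M}$. Splitting this vector according to whether $G\in T_M$ gives
$$\sqrt{\mathrm{col}_M(T)}\le|T_M|/t+\sqrt{\mathrm{col}'_M}.$$
By the hypothesis and Jensen's inequality,
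$$\mathbb E_M\,\mathrm{col}'_M\ge\tfrac14B^{10-2d}.\tag{5}$$

**Step 2: The agreement graph has many edges.** Join two distinct members of $T$ if they extend a common light piece. Choose one such piece for each edge, and call its hyperplane the *label* of the edge. Let $\rho$ be the fraction of ordered pairs that are adjacent.

Suppose that $G\ne G'$ are not adjacent, that they agree on $W_M$, and that $G\notin T_M$. They cannot agree on a low hyperplane containing $W_M$, because the resulting piece could be neither heavy nor light. So either $W_M$ is exceptional for $G-G'$, or it lies in one of at most $h$ hyperplanes that are not low and on which $G-G'$ vanishes. By Lemmas 5.1 and 5.2(1), this has probability $O(B^{2-2d})$. Thus
$$\mathbb E_M\,\mathrm{col}'_M\le1/t+\rho+O(B^{2-2d}).$$
With (5), this gives $\rho\ge2\theta$. Hence at least $\theta t$ vertices have degree at least $\theta t$.

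**Step 3: Neighbors in general position.** Call a path $(G_1,G_0,G_2)$ *bad* if its two labels $H_1,H_2$ are distinct and $H_1\cap H_2$ is exceptional for $G_1-G_2$. Distinct labels force $G_1\ne G_2$.

Fix $G_1$ and $G_2$. By Lemma 5.2(2) there are fewer than $B^{38}$ choices for $H_1\cap H_2$, and by (4) each leaves at most $B^3$ choices for $H_1$. The piece $(H_1,G_1|_{H_1})$ is light, so there are then at most $\tau t$ choices for $G_0$. In total there are at most $B^{41}\tau t^3$ bad paths.

By averaging, there is a vertex $G_0$ of degree at least $\theta t$ such that two independent random neighbors form a bad path through it with probability at most
$$\zeta=B^{41}\tau/\theta^3=B^{-4c-5}.$$
Choose $J=B^{c+1}$ independent random neighbors $G_1,\dots,G_J$ of $G_0$, with labels $H_i=\ker\ell_i$. Write
$$G_i-G_0=\ell_i^{\mu_i}E_i,$$
where $1\le\mu_i\le h$ and $E_i$ is not identically zero on $H_i$. We claim that with positive probability the following hold for all distinct indices $i,j,l,l'$:

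1. The forms $\ell_i,\ell_j,\ell_l,\ell_{l'}$ are linearly independent.
2. The map $E_i$ is not identically zero on $H_i\cap H_j\cap H_l$.
3. The path $(G_i,G_0,G_j)$ is not bad.

A random neighbor has any given label with probability at most $\tau/\theta$. By (4), its label contains a given subspace of codimension at most 3 with probability $O(B^3\tau/\theta)$.

Property 1 fails only if one of the four labels contains the intersection of the other three. For Property 2, start from $H_i$ and intersect first with $H_j$ and then with $H_l$. If $E_i$ becomes identically zero at one of these steps, the new label contains one of at most $h$ subspaces of codimension at most 3 that are determined by the earlier choices.

So each property fails with probability at most $\zeta$ for any fixed indices. Since $3J^4\zeta<1$, the claim follows. Fix such a choice of neighbors. They are distinct by Property 1.

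**Step 4: Aligning the linear forms.** Keep at least $J/h$ indices for which $\mu_i$ has a common value $\mu$, and renumber so that 1 is among them.

For $i\ne j$, the map $G_i-G_j$ vanishes on $H_i\cap H_j$. By Property 3 it vanishes on a hyperplane containing this subspace. That hyperplane is not $H_j$, because there $G_i-G_j=\ell_i^\mu E_i$, which is nonzero by Properties 1 and 2. For the same reason it is not $H_i$. So it has the form $\{\ell_i=\gamma_{ij}\ell_j\}$ for a real $\gamma_{ij}\ne0$.

On this hyperplane $\ell_i^\mu E_i=\ell_j^\mu E_j$, and cancelling $\ell_j^\mu$ gives $\gamma_{ij}^\mu E_i=E_j$. On $H_i\cap H_j\cap H_l$ we therefore have
$$(\gamma_{ij}\gamma_{jl})^\mu E_i=E_l=\gamma_{il}^\mu E_i.$$
Property 2 now gives $\gamma_{ij}\gamma_{jl}=\pm\gamma_{il}$. Put $s_1=\ell_1$ and $s_j=\gamma_{1j}\ell_j$ for $j\ne1$. Then for all $i\ne j$ there is a sign $\sigma_{ij}$ such that $G_i$ and $G_j$ agree on $\{s_i=\sigma_{ij}s_j\}$.

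To remove the signs, set aside $h+1$ reference indices. Among the other indices there is a set $U$ with
$$|U|\ge(J/h-h-1)/2^{h+1}\ge B^c$$
such that, for each reference index $l$, the sign $\sigma_{il}$ has the same value $\sigma_l$ for all $i\in U$.

Let $i\ne j$ be in $U$. For each reference index $l$, both $G_i$ and $G_j$ equal $G_l$ on $\{s_i=s_j=\sigma_ls_l\}$. By Property 1 these are $h+1$ distinct hyperplanes of the space $\{s_i=s_j\}$. Hence
$$G_i=G_j\ \text{ on }\ \{s_i=s_j\}\qquad\text{for all }i,j\in U.\tag{6}$$

**Step 5: Interpolation.** We show by induction on the degree that any family satisfying (6) has the form $G_i=\Phi(u,s_i(u))$, where $\Phi$ obeys the same degree bound. This is clear for constant maps and for families with one member.

Otherwise fix an index $o$ of the family. By (6), for $i\ne o$ the quotient $G_i'=(G_i-G_o)/(s_i-s_o)$ is a polynomial map of smaller degree. On $\{s_i=s_j\}$ we have $(s_i-s_o)(G_i'-G_j')=0$, and by Property 1 the form $s_i-s_o$ is not identically zero there. So the maps $G_i'$ satisfy (6), and by induction $G_i'=\Phi'(u,s_i(u))$. Now take
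$$\Phi(u,s)=G_o(u)+(s-s_o(u))\,\Phi'(u,s).\qquad\blacksquare$$

It remains to prove the three lemmas.

*Proof of Lemma 5.1.* Let $H$ be the hyperplane. If $H\cap I_B^r$ does not span $H$, apply Lemma 2.1(3) to its span. Otherwise $H$ is the kernel of an integer form whose coefficients have greatest common divisor 1. Since $H$ is not low, some coefficient, say the first, has absolute value $q>B$.

Deleting the first coordinate maps $H\cap\mathbb Z^r$ bijectively onto a lattice $\Lambda$ of index $q$ in $\mathbb Z^{r-1}$. This lattice contains $r-1$ independent vectors of $I_B^{r-1}$, so each of its cosets has a representative in $I_{rB}^{r-1}$. Translating $\Lambda\cap I_B^{r-1}$ by these representatives gives $q$ disjoint subsets of $I_{(r+1)B}^{r-1}$. Hence $|H\cap I_B^r|=O(B^{r-1}/q)=O(B^{r-2})$. ∎

*Proof of Lemma 5.2.* 1. Fix a nonzero homogeneous part of a coordinate of $P$. If $P$ vanishes on the subspace $W_M$, then so does this part, and so does one of its at most $h$ irreducible factors over $\mathbb C$. Fix such a factor $F$, which is homogeneous. We bound the probability that $W_M$ is exceptional and $F$ vanishes on it.

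Suppose first that $F$ is linear. If it is not a multiple of a real form, then every column of $M$ is a common zero of the coprime forms $F$ and $\bar F$. If it is a multiple of a real form, then the event requires that $P$ not vanish on its kernel. In that case some coordinate of $P$ is coprime to $F$, and every column is a zero of both. Either way, Lemma 2.1(2) bounds the probability by $O(B^{-2d})$.

Now suppose that $\deg F\ge2$. The subspace $V=\{v\in\mathbb C^r:\partial_vF\equiv0\}$ has codimension at least 2, since otherwise $F$ would be a power of a linear form. So all columns of $M$ lie in $V$ with probability at most $B^{-2d}$. If some column $v$ is outside $V$, then $\partial_vF$ is nonzero and has smaller degree than $F$, so the two are coprime. Both vanish on $W_M$, because $v\in W_M$. Given $v$, the other $d-1$ columns are common zeros of this pair with probability $O(B^{-2(d-1)})$. A union bound over the position of $v$ finishes the proof.

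2. Suppose there are $B^{38}$ such subspaces, and fix exactly this many. Put $B'=B^{15}$, and let $W'$ be the span of three independent uniform points of $I_{B'}^r$. By Item 1, with $B'$ in place of $B$ and $d=3$, the subspace $W'$ is exceptional with probability $O(B^{-60})$.

Let $W=\ker\ell\cap\ker\ell'$ be one of the fixed subspaces, where $\ell,\ell'$ have coefficients in $I_B$. The pair $(\ell,\ell')$ takes $O((BB')^2)=O(B^{32})$ values on $\{0,\dots,B'\}^r$. Taking differences within its largest fiber shows that $W$ contains an $\Omega(B^{-32})$ fraction of $I_{B'}^r$. So $W'\subseteq W$ with probability $\Omega(B^{-96})$.

The subspace $W$ meets each other fixed subspace in codimension at least 3. Since $W$ is exceptional, the same holds for each of the at most $h$ hyperplanes on which $P$ vanishes. The probability that $W'$ lies in one of these intersections is at most $(B^{38}+h)B'^{-9}=O(B^{-97})$.

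Thus, with probability $\Omega(B^{-96})$, the subspace $W'$ is exceptional and $W$ is the only fixed subspace containing it. These events are disjoint for different $W$. So $W'$ is exceptional with probability $\Omega(B^{-58})$, a contradiction for large $B$. ∎

*Proof of Lemma 5.3.* Call two pieces *compatible* if they agree on the intersection of their hyperplanes. Let $\mathcal Y_G$ be the set of members of $\mathcal Y$ that a map $G$ extends, and suppose that $|\mathcal Y_G|\ge B^4$. These pieces are pairwise compatible and have distinct hyperplanes. They determine $G$, since $B^4>h$.

Fix $(H',g')\in\mathcal Y\setminus\mathcal Y_G$. If $(H,G|_H)$ is compatible with it, then $H\ne H'$, and $H\cap H'$ is one of the at most $h$ hyperplanes of $H'$ on which the nonzero map $G|_{H'}-g'$ vanishes. By (4), at most $h(2B+1)^2\le B^3$ members of $\mathcal Y_G$ are compatible with $(H',g')$.

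Choose $j+1$ independent random members of $\mathcal Y_G$. The probability that some piece of $\mathcal Y\setminus\mathcal Y_G$ is compatible with all of them is at most $B^j\cdot B^{-(j+1)}<1$. So there is a tuple in $\mathcal Y^{j+1}$ such that the members of $\mathcal Y$ compatible with all its entries are exactly those of $\mathcal Y_G$. This tuple determines $G$, and there are at most $B^{j(j+1)}$ tuples. ∎

## References

[ALW14] Amir Abboud, Kevin Lewi, and Ryan Williams, *Losing weight by gaining edges*, Proc. ESA, 2014.

[ARW17] Amir Abboud, Aviad Rubinstein, and Ryan Williams, *Distributed PCP theorems for hardness of approximation in P*, Proc. FOCS, 2017.

[AW09] Scott Aaronson and Avi Wigderson, *Algebrization: a new barrier in complexity theory*, ACM Trans. Comput. Theory **1** (2009).

[Beh46] Felix A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Nat. Acad. Sci. USA **32** (1946).

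[Ber97] Bonnie Berger, *The fourth moment method*, SIAM J. Comput. **26** (1997).

[BLL+13] Christina Boucher, Gad M. Landau, Avivit Levy, David Pritchard, and Oren Weimann, *On approximating string selection problems with outliers*, Theoret. Comput. Sci. **498** (2013).

[BR13] Quentin Berthet and Philippe Rigollet, *Complexity theoretic lower bounds for sparse principal component detection*, Proc. COLT, 2013.

[BT12] Boris Bukh and Jacob Tsimerman, *Sum-product estimates for rational functions*, Proc. London Math. Soc. **104** (2012).

[CLP+16] Marek Cygan, Daniel Lokshtanov, Marcin Pilipczuk, Michał Pilipczuk, and Saket Saurabh, *Lower bounds for approximation schemes for Closest String*, Proc. SWAT, 2016.

[DG13] Irit Dinur and Elazar Goldenberg, *Clustering in the Boolean hypercube in a list decoding regime*, ECCC Report TR13-031, Revision 2, 2013.

[DKM19] Ilias Diakonikolas, Daniel M. Kane, and Pasin Manurangsi, *Nearly tight bounds for robust proper learning of halfspaces with a margin*, arXiv:1908.11335, 2019.

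[DM18] Irit Dinur and Pasin Manurangsi, *ETH-hardness of approximating 2-CSPs and Directed Steiner Network*, arXiv:1805.03867, 2018.

[HT26] Samuel B. Hopkins and Stefan Tiegel, *Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications*, arXiv:2605.25303, 2026.

[IPZ01] Russell Impagliazzo, Ramamohan Paturi, and Francis Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci. **63** (2001).

[KRSW18] Swastik Kopparty, Noga Ron-Zewi, Shubhangi Saraf, and Mary Wootters, *Improved decoding of folded Reed–Solomon and multiplicity codes*, Proc. FOCS, 2018.

[RS97] Ran Raz and Shmuel Safra, *A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP*, Proc. STOC, 1997.

[WBP16] Tengyao Wang, Quentin Berthet, and Yaniv Plan, *Average-case hardness of RIP certification*, Proc. NIPS, 2016.
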